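# Sparse Antidote Allocation for Competing Viruses over Static and Time-Varying Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Treating an epidemic draws on two scarce resources: the antidote, and the number of agents who can be reached. For the networked SIS model with competing viruses, allocation under both constraints has been handled by heuristics. We give algorithms with guarantees, for arbitrary symmetric infection rates and heterogeneous healing rates. They neither exceed the antidote budget nor relax the epidemic threshold. If one virus on a static network can be eradicated exponentially fast by dosing $d$ agents, a deterministic polynomial-time reweighted $\ell_1$ method does so with the same budget and at most $20d$ agents. If one subset of the $n$ agents must serve $K$ pairs of a virus and a network snapshot, a randomized algorithm meets every budget with a set whose cost is within a factor $O(\log 2nK)$ of the minimum. Achieving the factor $\frac13\ln(nK)$ is NP-hard. For directed networks, the Unique Games Conjecture rules out a constant factor even for one virus.

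## I. Introduction

Whether a susceptible-infected-susceptible (SIS) epidemic dies out on a network is governed by the leading eigenvalue of its linearization [1]. Paré, Liu, Beck, Nedić and Başar [2] extended this analysis to any number of competing viruses and to time-varying networks. They then posed a control problem: add doses of antidote to the healing rates so as to minimize that eigenvalue, with one bound on the total dose and another on the number of treated agents. They replaced the eigenvalue by a Gershgorin bound, applied the reweighted $\ell_1$ heuristic of [3], and tested the result by simulation. This leaves a basic question. When a sparse allocation can eradicate the viruses, can a comparably sparse one be found efficiently?

Each constraint has been studied on its own. Without the sparsity constraint the problem is convex; see [4] for a general treatment. Without the budget it becomes node removal, which is NP-hard [5]. For that case, Saha et al. [6] obtain a factor $O(\log n)$ while exceeding the threshold by a fixed factor $1+\epsilon$. Clark et al. [7] give a logarithmic bound through submodularity, and [8] is a recent algorithmic contribution. For sparse allocation of limited resources, including on switching networks, Somers and Manchester [9], [10] also use reweighted $\ell_1$ iterations and point out that these have no guarantee of convergence or optimality.

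We know of no earlier approximation guarantee for the number of treated agents that respects both a finite budget and the threshold. A good set for removal can be useless under a budget, because the required dose can blow up as the untreated subnetwork approaches the threshold.

We prove the following for symmetric infection rates.

- For one virus and one network, $20d$ agents can be found that do as well as the best $d$ agents, with no extra antidote (Theorem 1). The problem in [2] separates over viruses and time instants, so this applies to each of its instances.
- When the same agents must serve all viruses and all snapshots of a time-varying network, the cheapest such set can be approximated within $O(\log 2nK)$, again with no extra antidote (Theorem 2). As a function of $nK$, this order is optimal unless NP has efficient randomized algorithms (Theorem 3).

Several tools are borrowed. Weights derived from a log-determinant appear in sparse Bayesian learning [11], and sampling by effective resistance is due to Spielman and Srivastava [12]. Interpolating between two Lagrangian solutions follows Jain and Vazirani [13]. The scheme of either rounding a point or cutting it off comes from [14], and the greedy analysis is Wolsey's [15]. The main new steps are a global guarantee at the stopping point of the reweighted iteration (Lemmas 5 and 6), and a recentering that turns a crude budget approximation into an exact one (Lemma 8 and Theorem 2).

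Section II presents the model. Section III treats one virus on a static graph, and Section IV treats many viruses on dynamic graphs. Section V gives the lower bounds, and Section VI concludes.

### A. Notation

For $S\subseteq[n]=\{1,\dots,n\}$, we write $\bar S$ for its complement, $\mathbf 1_S$ for its indicator, $S\pm i$ for adding or removing $i$, and $M[S]$ for a principal submatrix. Vector inequalities, the maximum $\vee$, the minimum $\wedge$ and the positive part $(\cdot)^+$ are entrywise, and $x\gg0$ means that all entries are positive. The symbols $\succ,\succeq$ denote the semidefinite order, and $\lambda_1$ is the largest eigenvalue. We put $U=\operatorname{diag}(u)$, $V=\operatorname{diag}(v)$, $\|x\|_V^2=x^TVx$ and $w(S)=\sum_{i\in S}w_i$.

A *Z-matrix* here is a symmetric matrix with nonpositive off-diagonal entries. All data are rational, and running times are measured in bit operations. A number is *short* if its bit length is polynomial in that of the input. We use the standard facts that vertices of rational polytopes are short, and that nonzero eigenvalues of rational symmetric matrices have modulus at least $2^{-\mathrm{poly}}$.

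## II. The Model

The controlled model of [2] for $m$ viruses is

$$\dot p^k=\Big(\big(I-\textstyle\sum_{l=1}^m P^l\big)B^k(t)-D^k-U^k(t)\Big)p^k,\qquad k\in[m].\tag{1}$$

Here $p_i^k$ is the probability that agent $i$ carries virus $k$, $P^k=\operatorname{diag}(p^k)$, and the diagonal matrix $D^k\ge0$ holds the healing rates. The doses satisfy $u^k(t)\ge0$ and $\mathbf 1^Tu^k(t)\le c^k$, where $c^k>0$. The state remains in the set where all $p^k\geq0$ and $\sum_kp^k\le\mathbf 1$.

Each virus has a finite list of symmetric nonnegative *snapshots* $B^{k,s}$. An *admissible network* is $B^k(t)=\sum_s\vartheta^k_s(t)B^{k,s}$, with piecewise continuous convex weights known to the controller. Each pair $(k,s)$ defines a *scenario* $(M,c)=(D^k-B^{k,s},c^k)$, in which $M$ is a Z-matrix. Let $K$ be the number of scenarios.

**Definition 1.** A set $S$ is a *cover* for $M$ if $M[\bar S]\succ0$; this includes $S=[n]$. It is *feasible* for $(M,c)$ if some $u\ge0$ supported on $S$ satisfies $\mathbf 1^Tu\le c$ and $M+U\succ0$.

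Feasibility is exactly what eradication requires, even if the doses may vary in time.

**Lemma 1.** *Doses supported on $S$ can drive (1) to zero exponentially fast, for every admissible network and initial state, if and only if $S$ is feasible for every scenario.*

*Proof.* Suppose $S$ is feasible, with doses $u^{k,s}$, and use $u^k=\sum_s\vartheta^k_su^{k,s}$. Then $D^k+U^k(t)-B^k(t)\succeq\epsilon I$ for a fixed $\epsilon>0$. As in [2, Theorem 4], $\frac{d}{dt}\|p^k\|^2\le-2\epsilon\|p^k\|^2$.

Conversely, suppose $S$ is infeasible for one scenario. Hold its snapshot $B$ fixed, and start with only its virus present, at $p\gg0$. Let $u^\circ$ be a limit point of the time averages of the doses. By infeasibility, some unit vector $\xi$ has $\xi^T(M+U^\circ)\xi\le0$. Symmetry and the inequality $\xi_i^2p_j/p_i+\xi_j^2p_i/p_j\ge2\xi_i\xi_j$ give

$$\frac d{dt}\sum_i\xi_i^2\ln p_i\ \ge\ -\xi^T(M+U(t))\xi-\|Bp\|_\infty .$$

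If $p\to0$, averaging over time yields $\limsup_{t\to\infty} t^{-1}\sum_i\xi_i^2\ln p_i(t)\ge0$. The decay is therefore not exponential. ∎

We study two problems. The first is the sparse problem of [2], with the true eigenvalue as its objective.

**Problem 1.** For one scenario and an integer $d\geq1$, minimize $\lambda_1(B-D-U)$ subject to $u\ge0$, $\mathbf 1^Tu\le c$ and $\|u\|_0\le d$. Denote the optimum by $\lambda^*$.

**Problem 2.** Given positive integer costs $w_i$, minimize $w(S)$ over the sets that are feasible for all $K$ scenarios.

**Lemma 2.** *Let $A$ be a Z-matrix and $E(x)=x^TAx$.*

*(a) $E(x\vee y)+E(x\wedge y)\le E(x)+E(y)$ and $E(|x|)\le E(x)$.*

*(b) Suppose $A\succ0$. If for every $j$ either $x_j\ge0$ or $(Ax)_j\ge0$, then $x\ge0$. In particular, $G=A^{-1}$ is entrywise nonnegative.*

*(c) Suppose $A\succ0$. For $t_i\ge0$, put $y^i=t_iGe_i/G_{ii}$ and $y=\bigvee_{i\in T}y^i$, with $y=0$ if $T$ is empty. Then $y_i\ge t_i$ on $T$ and $E(y)\le\sum_{i\in T}t_i^2/G_{ii}$.*

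*Proof.* Part (a) holds term by term. For (b), let $x^-=(-x)^+$. Then $0\le(x^-)^TAx\le-E(x^-)$, so $x^-=0$. For (c), note that $E(y^i)=t_i^2/G_{ii}$, and apply (a) repeatedly with $E\ge0$. ∎

Write $F(x)=-x^TMx$. For a cover $S$ and $h\gg0$, define

$$\Psi_h(S)=\min\Big\{\sum_ih_i^2u_i:\ u\ge0\text{ supported on }S,\ M+U\succeq0\Big\},\qquad g=\Psi_{\mathbf 1}.$$

The next lemma reduces this weighted $\ell_1$ problem to a linear program, by a classical lattice argument [16].

**Lemma 3.** *The polytope $\{x\ge0: Mx\le0,\ x\le h\text{ on }S\}$ has a greatest element $x$, computable in polynomial time. The vector $q=-Mx$ vanishes outside $\{i\in S:x_i=h_i\}$. The doses $u_i=q_i/h_i$ attain $\Psi_h(S)$, and*

$$\Psi_h(S)=F(x)=\max\{F(y):y\ge0,\ y\le h\text{ on }S\}.\tag{2}$$

*On the supersets of any cover, $\Psi_h$ is nonincreasing and supermodular.*

*Proof.* The polytope is bounded because $M[\bar S]^{-1}\ge0$, and it is closed under $\vee$. Maximizing $\mathbf 1^Tx$ therefore finds its greatest element. If $q_i>0$ and no upper bound is tight at $i$, then $x_i$ can be increased. This proves the claim about $q$, and hence $(M+U)x=0$.

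If $x_i=0$, then $q_i=0$, so $x$ vanishes at the neighbors of $i$. Thus on each connected component of the graph of $M$, the vector $x$ is either positive or zero. In the first case, $M+U\succeq0$ on that component by Perron–Frobenius. In the second case, $M\succ0$ there, since otherwise a small multiple of a nonnegative bottom eigenvector would lie in the polytope.

So $u$ is admissible, and $F(x)=\sum_ih_i^2u_i$. Any admissible $u'$ and $y$ satisfy $F(y)\le y^TU'y\le\sum_ih_i^2u_i'$, which proves (2). Monotonicity is clear. If $x,x'$ are maximizers for $S,S'$, then $x\vee x'$ is admissible for $S\cap S'$ and $x\wedge x'$ for $S\cup S'$. Lemma 2(a) gives supermodularity. ∎

We call $x$ the *profile* of $S$. A set $S$ is feasible exactly when it is a cover with $g(S)<c$. Indeed, spreading the unused budget evenly over $S$ makes $M+U$ positive definite, and conversely any $u$ with $M+U\succ0$ can be scaled down slightly. Since all values of $g$ are short, we can compute a short $\sigma>0$ such that

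$$(1+\sigma)^2g(S)<c-\sigma\quad\text{for every feasible }S.\tag{3}$$

## III. Antidote Control for One Virus on a Static Graph

Assume $M\not\succ0$, since otherwise no treatment is needed. We first replace $M$ by $M-\tau I$, for a short $\tau>0$ chosen so small that covers and feasible sets are unchanged and

$$|\lambda_{\min}(M[S])|\ge\tau\quad\text{for every nonempty }S.\tag{4}$$

Such a $\tau$ exists because the positive definite principal submatrices have smallest eigenvalue at least $2^{-\mathrm{poly}}$. Profiles for $h=\mathbf 1$ therefore have norm at most $2^{\mathrm{poly}}$, uniformly in small $\tau$. By (2), the shift raises $g$ by at most $\tau2^{\mathrm{poly}}$, which (3) absorbs. We then recompute $\sigma$ for the shifted matrix.

A *state* consists of a cover $S$, doses $u\ge0$ supported on $S$ with $M+U\succeq0$, and a vector $b\gg0$. For a state, put

$$f=\sum_iu_i(1+b_i),\qquad v_i=u_i\frac{1+b_i}{b_i},\qquad A=M+2V,\qquad G=A^{-1}.$$

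The inverse exists, and in fact

$$A\succeq V,\qquad\det A\ge\prod_i\max(\tau,v_i).\tag{5}$$

To see this, note that $M+V\succeq0$. On $Z=\{i:v_i<\tau\}$, condition (4) then forces $M[Z]\succeq\tau I$. The Schur complement of $A[Z]$ in $A$ dominates $V[\bar Z]$, which gives (5).

The inequality $(1+t)^2\le(1+b)(1+t^2/b)$ shows that, for vectors $x,t\ge0$,

$$x\le\mathbf 1+t\text{ on }S\quad\Longrightarrow\quad F(x)\le f+\|t\|_V^2.\tag{6}$$

The following iteration takes its weights from $G$, so each weight depends on the whole network.

**Algorithm 1** (parameter $\kappa>0$).

1. Start with $S=[n]$, with $u$ attaining $g([n])$, and with $b_i=\kappa/(1+g([n]))$.
2. Put $\theta=1/(400n(1+\kappa\operatorname{tr}G))$. Round square roots to obtain rationals $a_i>0$ with $\kappa G_{ii}\le a_i^2\le(1+\theta)\kappa G_{ii}$. Put $\Psi=\Psi_{\mathbf 1+a}$ and $J=f+\|a\|_V^2$.
3. Look for a cover $S'$, equal to $S$ or differing from it in one agent, such that
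$$\Psi(S')+\tfrac\kappa2|S'|\le J+\tfrac\kappa2|S|-\tfrac\kappa{200}.$$
If there is one, move to the state $(S',u',a)$, where $u'$ attains $\Psi(S')$, and return to step 2. Otherwise output $S$.

**Lemma 4.** *Algorithm 1 runs in time polynomial in the bit lengths of $M$ and $\kappa$.*

*Proof.* Consider $\Phi=f+\frac\kappa2\ln\det A+\frac\kappa2|S|$. After a move, $\Psi(S')=f'+\|a\|_{V'}^2$. Concavity of $\ln\det$ and the bound $\operatorname{tr}(VG)\le n$ give

$$\begin{aligned}\Phi'-\Phi&\le f'-f+\kappa\sum_iG_{ii}(v_i'-v_i)+\tfrac\kappa2(|S'|-|S|)\\&\le\Psi(S')-J+\theta\kappa n+\tfrac\kappa2(|S'|-|S|)\ \le\ -\kappa/400.\end{aligned}$$

Initially $f\le g([n])+\kappa$, and always $f\ge g([n])$. With (5), this bounds the number of moves polynomially.

It also gives $\det A\le2^{\mathrm{poly}}$ throughout. By (5), $v\le2^{\mathrm{poly}}\mathbf 1$, so the eigenvalues of $A$ lie between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$. Hence $a$ can be taken short, uniformly over the run. Each new state is computed from $M$, $S'$ and $a$ alone, so it is short as well. ∎

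At the final state, (6) and the stopping rule give

$$J-0.005\kappa<\Psi(S)\le J,\qquad\Psi(S+i)>J-0.505\kappa,\qquad\Psi(S-j)>J+0.495\kappa.\tag{7}$$

These hold for all $i$, and for all $j\in S$ such that $S-j$ is a cover.

**Lemma 5.** *At the final state, $v_iG_{ii}\ge1/3$ for every $i\in S$.*

*Proof.* Let $x$ be the profile of $S$ for $h=\mathbf 1+a$, and let $q=-Mx$. If $q_j=0$ for some $j\in S$, the optimal doses are supported on $S-j$. Then $S-j$ is a cover by (4), and $\Psi(S-j)=\Psi(S)$, contrary to (7). Hence $x=h$ on $S$.

Suppose $v_iG_{ii}<1/3$ for some $i\in S$. Let $y$ satisfy $y_i=1$, $y=0$ on $S-i$, and $My=0$ on $\bar S$. Then $y\geq0$. Put $\mu=y^TMy$. By Cauchy–Schwarz, $\mu+2v_i=y^TAy\ge1/G_{ii}$, so

$$\mu>\frac1{3G_{ii}}>v_i.$$

The number $\mu$ is the Schur complement of $M[\bar S]$ in $M[\bar S+i]$, so $S-i$ is a cover. Its profile dominates $x$, and therefore equals $h$ on $S-i$. By Lemma 3 it has the form $x+ty$. Since

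$$F(x+ty)=\Psi(S)+2tq_i-t^2\mu,$$

we obtain $\Psi(S-i)\le J+q_i^2/\mu$.

On the other hand, (6) gives $F(x+ty)\le J+v_i(2ta_i+t^2)$ for all $t\ge0$. With (7), this yields

$$2t(q_i-v_ia_i)-t^2(\mu+v_i)\le\kappa/200.$$

Maximizing over $t$ gives $q_i\le v_ia_i+\sqrt{\kappa(\mu+v_i)/200}$. Therefore

$$\frac{q_i}{\sqrt{\mu\kappa}}\le\sqrt{\frac{1+\theta}3}+\frac1{10}<0.68.$$

Thus $\Psi(S-i)<J+0.47\kappa$, contrary to (7). ∎

Although the stopping rule tests only neighboring sets, it yields a comparison with every set.

**Lemma 6.** *Let $\rho=2\kappa/9$. For every cover $T$, the output of Algorithm 1 satisfies*

$$g(S)+\rho|S|\le g(T)+14\rho|T|.\tag{8}$$

*Proof.* The set $T$ is nonempty because $M\not\succ0$. Let $x$ be the profile of $S\cup T$ for $h=\mathbf 1+a$. Supermodularity and (7) give

$$F(x)\ge\sum_{i\in T}\Psi(S+i)-(|T|-1)\Psi(S)\ge J-0.505\kappa|T|.$$

Apply Lemma 2(c) to $A$ with $t_i=(x_i-1)^+\le a_i$ for $i\in T$. The resulting vector $y$ satisfies

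$$F(y)=2\|y\|_V^2-y^TAy\ge2\|y\|_V^2-(1+\theta)\kappa|T|.$$

We claim that $y\le x$. Since $G_{ij}^2\le G_{ii}G_{jj}$ and $\theta a_j\le1$, we have $y^i_j\le\sqrt{1+\theta}\,a_j\le1+a_j$. So $y^i\le x$ at $i$ and at every $j$ with $(Mx)_j\ne0$. At the other indices, $(A(x-y^i))_j=2v_jx_j\ge0$. Lemma 2(b) proves the claim.

Now $x-y\ge0$, and $x-y\le\mathbf 1$ on $T$, so $g(T)\ge F(x-y)$ by (2). Also $F(x+y)\le f+\|a+y\|_V^2$ by (6). The parallelogram identity gives

$$\begin{aligned}g(T)&\ge2F(x)+2F(y)-F(x+y)\\&\ge f+\|a\|_V^2-2a^TVy+3\|y\|_V^2-3.02\kappa|T|\\&\ge f+\tfrac23\|a\|_V^2-3.02\kappa|T|.\end{aligned}$$

Finally, $f\ge g(S)$, Lemma 5 gives $\|a\|_V^2\ge\kappa|S|/3$, and $3.02\kappa<14\rho$. ∎

**Theorem 1.** *Let $B$ be symmetric and nonnegative. If some set of at most $d$ agents is feasible for $(D-B,c)$, a deterministic polynomial-time algorithm finds $u\ge0$ with*

$$\|u\|_0\le20d,\qquad\mathbf 1^Tu\le c,\qquad\lambda_1(B-D-U)<0.$$

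*For any instance of Problem 1 and any $\epsilon>0$, doses satisfying the first two bounds and $\lambda_1(B-D-U)\le\lambda^*+\epsilon$ can be found in time polynomial in the input size and $\log(1/\epsilon)$.*

*Proof.* Let $T$ be feasible with $|T|\le d$. Run Algorithm 1 with $\rho=c(4/5)^j$ for $j=0,1,\dots$, until its output $S$ has $g(S)<c$. By (3) and (8), this happens at the latest when $14\rho d\le\sigma$. If $|S|\le20d$, we are done. This is always the case when $j=0$, where (8) gives $|S|\le14d+1$.

Otherwise, let $S'$ be the previous output and $s=|S'|$. Since $g(S')\ge c>g(T)$, inequality (8) gives $s\le14d$ and

$$g(S')-g(T)\le\tfrac54\rho(14d-s),\qquad g(S)-g(T)\le\rho(14d-|S|).$$

Add the elements of $S$ to $S'$ one at a time, each time choosing the one that decreases $g$ most. Stop after $20d-s$ steps, and call the result $S''$. Then $|S''|\le20d$. By supermodularity the successive decreases are nonincreasing. With $\phi=(20d-s)/|S|$, it follows that $g(S'')\le(1-\phi)g(S')+\phi g(S)$. Therefore

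$$\frac{g(S'')-g(T)}\rho\le\tfrac54(1-\phi)(14d-s)+14d\phi-(20d-s).$$

The right side is affine in $\phi\in[0,1-s/(20d)]$. At the left endpoint it equals $-5d/2-s/4<0$. At the right endpoint, with $t=s/d$, it equals $d(-t^2/16+47t/40-6)$, which is negative because its discriminant is negative. Hence $g(S'')<c$, and Lemma 3 supplies the doses.

For the last claim, apply this procedure to $D-B+\lambda I$, with its polynomial time bound enforced. It succeeds for every $\lambda>\lambda^*$, and any success gives $\lambda_1(B-D-U)<\lambda$. Bisection on $\lambda$ finishes the proof. ∎

## IV. Antidote Control for Many Viruses on Dynamic Graphs

For unit costs, the union of the sets from Theorem 1 solves Problem 2 within a factor $20K$. To do better, the scenarios must share agents. We coordinate them through one fractional selection $z$, which is either rounded for all scenarios at once or cut off by a linear inequality.

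Given a Z-matrix $H$ and dose limits $\bar u\ge0$, call $T$ *sufficient* if $H+\sum_{i\in T}\bar u_ie_ie_i^T\succ0$.

**Lemma 7.** *Given $H$, $\bar u$ and $z\ge0$, one can find in polynomial time either*

*(i) a vector $\alpha\ge0$ with $\alpha^Tz<1$ and $\alpha(T)\ge1$ for every sufficient $T$, or*

*(ii) a vector $v$ with $H+V/2\succ0$, $\ 0\le v_i\le9\bar u_iz_i$, and $v_i[(H+V)^{-1}]_{ii}\le9z_i$ for all $i$.*

*Proof.* Choose a short $\tau>0$ such that the matrix of every sufficient set dominates $2\tau I$. Put $H'=H-\tau I$, $A=H'+V$ and $G=A^{-1}$. Start from $v_i=9\bar u_iz_i$. While $H'+V/2\succ0$ and some $i$ has both $v_i>\tau$ and $v_iG_{ii}>9z_i$, multiply that $v_i$ by $3/4$. This takes polynomially many steps.

Suppose the loop ends with $H'+V/2\succ0$. Then $\hat v=(v-\tau\mathbf 1)^+$ satisfies (ii), because $H+\hat V\succeq A$ and $H+\hat V/2\succeq H'+V/2$.

Otherwise, Gaussian elimination and Lemma 2(a) give a nonzero rational $r\ge0$ with $r^T(H'+V/2)r\le0$. If no step was made, put $\alpha_i=\bar u_ir_i^2$. Then $0\le\alpha^Tz\le-r^TH'r$, while $\alpha(T)\ge\tau\|r\|^2-r^TH'r$ for sufficient $T$. Scaling $\alpha$ gives (i).

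Now suppose some step was made, and let $Z$ be the set of reduced coordinates. The loop condition held before the last step, so $H'+\frac23V\succ0$, that is, $A\succ V/3$. Reducing $v$ increases $G$, so $v_iG_{ii}\ge\frac{27}4z_i$ on $Z$. Put

$$x=GVr\ge0,\qquad e=x^TAx,\qquad\alpha_i=\begin{cases}x_i^2/G_{ii},&i\in Z,\\ \bar u_ix_i^2,&i\notin Z.\end{cases}$$

Then $\alpha^Tz\le\frac4{27}\|x\|_V^2\le\frac49e$. Moreover, $0<r^TAr\le\frac12\|r\|_V^2$ and $\|r\|_V^4=(r^TAx)^2\le(r^TAr)\,e$. Hence $e\ge2\|r\|_V^2>0$.

Let $T$ be sufficient. Apply Lemma 2(c) on $T\cap Z$ with $t_i=x_i$. Since $Ax\ge0$, Lemma 2(b) gives $y\le x$. The vector $\xi=x-y$ satisfies $0\le\xi\le x$ and vanishes on $T\cap Z$. Sufficiency therefore gives $\xi^TH'\xi\ge-\alpha(T\setminus Z)$. Consequently,

$$\alpha(T\cap Z)\ge y^TAy=e-2\xi^TVr+\|\xi\|_V^2+\xi^TH'\xi\ge e-\|r\|_V^2-\alpha(T\setminus Z).$$

Thus $\alpha(T)\ge e/2$, and $2\alpha/e$ satisfies (i). ∎

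Rounding the vector in (ii) will overspend by a factor of order $n$. The next lemma makes this factor multiply only the slack $c-g(N)$ of a reference set $N$. We will then shrink that slack.

**Lemma 8.** *Let $N$ be feasible for $(M,c)$, let $x$ be its profile for $h=\mathbf 1$, and let $q=-Mx$. Put*

$$\Gamma=c-g(N),\qquad H=\begin{pmatrix}M&-q\\-q^T&\Gamma\end{pmatrix},\qquad\bar u_i=\frac\Gamma{(1+\sigma-x_i)^2}\quad(i\in N),$$

*with all other entries of $\bar u$ zero.*

*(a) Every feasible $T\subseteq N$ is sufficient for $(H,\bar u)$.*

*(b) If $0\le\tilde v\le36\bar u$ is supported on $S$ and $H+\tilde V\succ0$, then $S$ is a cover and $g(S)\le c+36n\Gamma$.*

*Proof.* The matrix $H$ is a Z-matrix. For $t>0$, its quadratic form is

$$\xi^TM\xi-2tq^T\xi+\Gamma t^2=t^2\big(c-F(x+\xi/t)\big).\tag{9}$$

For (a), by Lemma 2(a) it is enough to test nonzero vectors $(\xi,t)\ge0$. Let $t'$ be the largest of $t$ and the ratios $\xi_i/(1+\sigma-x_i)$ for $i\in T$. Then

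$$\xi^TM\xi-2tq^T\xi+\Gamma t^2+\sum_{i\in T}\bar u_i\xi_i^2\ \ge\ \xi^TM\xi-2t'q^T\xi+\Gamma t'^2.$$

If $t'=0$, the right side is positive because $\xi$ vanishes on the cover $T$. If $t'>0$, then $x+\xi/t'\le(1+\sigma)\mathbf 1$ on $T$. By (2) and (3), $F(x+\xi/t')\le(1+\sigma)^2g(T)<c$, so the right side is positive by (9).

For (b), $M+\tilde V[[n]]\succ0$ shows that $S\cap N$ is a cover. Its profile has the form $x+\xi$, with $\xi\ge0$ and $\xi_i\le1-x_i$ on $S\cap N$. Testing $H+\tilde V$ on $(\xi,1)$ and using (9) gives

$$g(S)\le F(x+\xi)\le c+\sum_i\tilde v_i\xi_i^2\le c+36n\Gamma.\qquad∎$$

We also use the matrix Bernstein inequality [17, Theorem 1.4]. If $Y_i$ are independent, centered, symmetric matrices of order $\nu$, with $\|Y_i\|\le R$ and $\|\sum_i\mathbb EY_i^2\|\le s^2$, then

$$\Pr\Big[\lambda_1\Big(\sum_iY_i\Big)\ge1\Big]\le\nu\exp\Big(-\frac1{2s^2+2R/3}\Big).\tag{10}$$

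**Theorem 2.** *Suppose all snapshots are symmetric and Problem 2 has a solution, of minimum cost $\mathrm{OPT}$. A randomized algorithm with expected polynomial running time always returns a set of cost $O(\log 2nK)\cdot\mathrm{OPT}$ that is feasible for every scenario. Doses on this set eradicate all viruses exponentially fast on every admissible network, within the original budgets $c^k$.*

*Proof.* Index the scenarios by $j\in[K]$, and assume that the empty set is not a solution. We try $W=1,2,4,\dots$ up to $2w([n])$ and keep the cheapest solution found. It suffices to analyze the trial with $\mathrm{OPT}\le W<2\,\mathrm{OPT}$. Let $T$ be optimal, and put

$$Q=\{z\in[0,2]^n:w^Tz\le2W\}.$$

A *cut* for $z\in Q$ is a vector $\alpha\ge0$ with $\alpha^Tz<1$ and $\alpha(T')\ge1$ for every solution $T'$. We describe a procedure that, given $z\in Q$, returns either a cut or a solution of cost $O(W\log2nK)$.

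The procedure maintains, for each scenario, a feasible set $N_j$ with $z(\bar N_j)\le1/2$. Initially $N_j=[n]$. Write $\Gamma_j=c_j-g_j(N_j)$.

*Step 1: a common sample.* For each $j$, form $(H,\bar u)$ from $N_j$ by Lemma 8, and apply Lemma 7 to the vector $(2z,0)$. If it returns $\alpha$, drop the last coordinate and return $\alpha+\mathbf 1_{\bar N_j}$. This is a cut, because every solution either meets $\bar N_j$ or is sufficient by Lemma 8(a).

Otherwise each scenario has a vector $v$ as in (ii). Put $L=\lceil84\ln(4K(n+1))\rceil$. Draw one set $S$, including each agent independently with probability $\pi_i=\min(1,Lz_i)$.

Fix a scenario. Put $G=(H+V)^{-1}$, and let $\tilde v_i=v_i/\pi_i$ on $S$ and $\tilde v_i=0$ elsewhere. Since $v_i\le18\bar u_iz_i$ and $z_i\le2$, we have $\tilde v\le36\bar u$. The matrices

$$Y_i=(v_i-\tilde v_i)\,G^{1/2}e_ie_i^TG^{1/2}$$

are centered and vanish when $\pi_i\in\{0,1\}$. Using $v_iG_{ii}\le18z_i$ and $V\preceq2(H+V)$, we get

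$$\|Y_i\|\le\frac{18}L,\qquad\sum_i\mathbb EY_i^2\preceq\frac{18}L\,G^{1/2}VG^{1/2}\preceq\frac{36}LI.$$

Since $G^{1/2}(H+\tilde V)G^{1/2}=I-\sum_iY_i$, inequality (10) shows that $H+\tilde V\succ0$ fails with probability at most $(n+1)e^{-L/84}\le1/(4K)$. Also $\mathbb E\,w(S)\le2LW$.

Thus, with probability at least $1/2$, all $K$ matrices are positive definite and $w(S)\le8LW$. Resample until this happens. By Lemma 8(b), $S$ is then a cover in every scenario, with $g_j(S)\le c_j+36n\Gamma_j$.

*Step 2: greedy reduction of the overspending.* Put

$$\varphi(S)=\sum_j\frac{(g_j(S)-c_j)^+}{\Gamma_j}\le36nK.$$

Truncating a nonincreasing supermodular function from below preserves both properties, so $\varphi$ has them on the supersets of $S$. Among agents of cost at most $W$, repeatedly add the one with the largest decrease of $\varphi$ per unit cost, until $\varphi\le1/(2n)$. If no such agent decreases $\varphi$, abandon this value of $W$.

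Because $\varphi(S\cup T)=0$, some agent of $T$ always offers a ratio of at least $\varphi(S)/W$. Adding the chosen agent $i$ therefore multiplies $\varphi$ by at most $e^{-w_i/W}$. The total cost of this step is at most $W(1+\ln(72n^2K))$.

*Step 3: finish or recenter.* For each scenario with $g_j(S)\ge c_j$, let

$$R_j=\{i:g_j(S+i)<c_j\}.$$

Suppose $z(R_j)>1/2$ for all these scenarios. Then $2z$ is a fractional hitting set for the $R_j$, of cost at most $4W$. The greedy set cover algorithm loses at most a factor $1+\ln K$ against any fractional solution [18]. Adding its output to $S$ gives a solution of cost $O(W\log2nK)$, which we return.

Otherwise choose $j$ with $z(R_j)\le1/2$, and let $N'=[n]\setminus R_j\supseteq S$. Each agent of $N'$ decreases $g_j(S)$ by at most $g_j(S)-c_j\le\Gamma_j/(2n)$. By supermodularity,

$$c_j-g_j(N')\le\Gamma_j/2.$$

If $N'$ is infeasible, every solution meets $R_j$, and we return the cut $\mathbf 1_{R_j}$. If $N'$ is feasible, replace $N_j$ by $N'$, discard $S$, and go back to Step 1.

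Each restart at least halves some $\Gamma_j$, so by (3) there are only polynomially many restarts. Their costs do not accumulate, since $S$ is discarded each time. This completes the procedure.

*The search over $z$.* Run the ellipsoid method [19] on $Q$, with the procedure as its separation routine. The box

$$\mathbf 1_T\le z\le\mathbf 1_T+\mathbf 1/w([n])$$

lies in $Q$, satisfies $\alpha^Tz\ge1$ for every cut $\alpha$, and has volume at least $2^{-\mathrm{poly}}$. The procedure must therefore return a solution within polynomially many calls. Trials with other values of $W$ are stopped after the same number of calls. Lemmas 1 and 3 give the doses and the eradication claim. ∎

## V. Limits of Efficient Antidote Control

**Theorem 3.** *The following hold with unit costs.*

*(i) It is NP-hard to approximate Problem 2 within $\frac13\ln(nK)$.*

*(ii) For $K=1$, it is NP-hard to approximate Problem 2 within $1.36$.*

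*(iii) Allow $B$ to be asymmetric, and call $S$ feasible if doses on $S$ within the budget make $B-D-U$ Hurwitz. Under the Unique Games Conjecture, every constant factor is NP-hard to achieve, even for $K=1$.*

*Proof.* (i) Given a set cover instance, create one agent per set and one virus per element. If an element lies in $\ell$ sets, let $B$ be the all-ones block on those agents and zero elsewhere, with $D=\ell I$ and $c=1$. Then $M\succeq0$, and $S$ is a cover exactly when it meets the block. Every cover has $g=0$, so the solutions are exactly the set covers. Set cover is NP-hard to approximate within $1-\epsilon$ times the natural logarithm of the instance size [20], and that size is at least $\sqrt{nK}$.

(ii) Let $B$ be the adjacency matrix of a graph, with $D=I$ and $c=n^3$. An edge with neither end treated gives a singular principal submatrix, so every feasible set is a vertex cover. Conversely, the dose $n^2$ on each agent of a vertex cover suffices, by a Schur complement and the bound $\|B\|\le n-1$. Vertex cover is NP-hard to approximate within $1.36$ [21].

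(iii) Let $B$ be the adjacency matrix of a digraph, with $D=I$ and $c=n2^n$. An untreated directed cycle forces a nonnegative spectral abscissa. If $\bar S$ induces no cycle, put $x_i=1$ on $S$, and define $x_i=1+\sum_jB_{ij}x_j$ on $\bar S$ in topological order. Then $\mathbf 1^Tx\le2^n$. The doses $2^n\mathbf 1_S$ give $(D+U-B)x\gg0$, so $B-D-U$ is Hurwitz. The feasible sets are thus the directed feedback vertex sets, for which the claim is known [22]. ∎

## VI. Conclusion

On undirected networks, sparse antidote allocation can be approximated with no loss in either the budget or the threshold. One virus on one network needs at most $20$ times the optimal number of agents. A set shared by $K$ scenarios can be found within a factor $O(\log2nK)$, and a logarithmic loss is unavoidable in general.

Two gaps remain. The best constant for one scenario is not determined. Also, when $K$ grows more slowly than every power of $n$, our upper bound $\min\{20K,O(\log2nK)\}$ for unit costs does not reach $O(\log K)$. We have not tested the algorithms numerically; Algorithm 1, which needs only matrix inversions and linear programs, is the natural one to try first.

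## References

[1] P. Van Mieghem, J. Omic, R. Kooij, "Virus spread in networks," *IEEE/ACM Trans. Netw.*, 2009.

[2] P. E. Paré, J. Liu, C. L. Beck, A. Nedić, T. Başar, "Multi-competitive viruses over static and time-varying networks," arXiv:1702.07754.

[3] E. Candès, M. Wakin, S. Boyd, "Enhancing sparsity by reweighted $\ell_1$ minimization," *J. Fourier Anal. Appl.*, 2008.

[4] V. Preciado, M. Zargham, C. Enyioha, A. Jadbabaie, G. Pappas, "Optimal resource allocation for network protection against spreading processes," *IEEE Trans. Control Netw. Syst.*, 2014.

[5] P. Van Mieghem et al., "Decreasing the spectral radius of a graph by link removals," *Phys. Rev. E*, 2011.

[6] S. Saha, A. Adiga, B. A. Prakash, A. Vullikanti, "Approximation algorithms for reducing the spectral radius to control epidemic spread," arXiv:1501.06614.

[7] A. Clark, Q. Hou, L. Bushnell, R. Poovendran, "Maximizing the smallest eigenvalue of a symmetric matrix: A submodular optimization approach," arXiv:1709.02212.

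[8] L. Avena, A. Gaudillière, I. Gurewitsch, A. Randriamandroso, A. Troiani, "Network node immunization: improving Netshield algorithm through random rooted forests," arXiv:2606.04131.

[9] V. Somers, I. Manchester, "Multi-stage sparse resource allocation for control of spreading processes over networks," arXiv:2110.07755.

[10] V. Somers, I. Manchester, "Sparse resource allocation for spreading processes on temporal-switching networks," arXiv:2302.02079.

[11] D. Wipf, S. Nagarajan, "Iterative reweighted $\ell_1$ and $\ell_2$ methods for finding sparse solutions," *IEEE J. Sel. Topics Signal Process.*, 2010.

[12] D. Spielman, N. Srivastava, "Graph sparsification by effective resistances," *SIAM J. Comput.*, 2011.

[13] K. Jain, V. Vazirani, "Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation," *J. ACM*, 2001.

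[14] R. Carr, L. Fleischer, V. Leung, C. Phillips, "Strengthening integrality gaps for capacitated network design and covering problems," *SODA*, 2000.

[15] L. Wolsey, "An analysis of the greedy algorithm for the submodular set covering problem," *Combinatorica*, 1982.

[16] R. Cottle, A. Veinott, "Polyhedral sets having a least element," *Math. Program.*, 1972.

[17] J. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, 2012.

[18] V. Chvátal, "A greedy heuristic for the set-covering problem," *Math. Oper. Res.*, 1979.

[19] M. Grötschel, L. Lovász, A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[20] I. Dinur, D. Steurer, "Analytical approach to parallel repetition," *STOC*, 2014.

[21] I. Dinur, S. Safra, "On the hardness of approximating minimum vertex cover," *Ann. of Math.*, 2005.

[22] O. Svensson, "Hardness of vertex deletion and project scheduling," *Theory Comput.*, 2013.
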